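# Sharp Comparison Bounds for Random Permutations and Independent Sampling in Coordinate Descent and Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares two ways of ordering the updates of coordinate descent, the Kaczmarz method and the Gibbs sampler: a fresh random permutation in every epoch, or independent draws. Our main result is an operator inequality. If $0\preceq P_k\preceq I$, the expected product of the operators $I-P_k$ in uniformly random order is at most $(I+\sum_kP_k)^{-1}$, and the constant in front of the sum is optimal. It follows that, on every instance, shuffling increases the relaxation time by at most one epoch. For block coordinate descent on any positive definite quadratic, we show that the expected iterate converges at a strictly better rate with permutations than with independent draws. We obtain the same conclusion in mean square whenever the smallest eigenvalue of the normalized Hessian is at most $1/25$. This proves a conjecture of Kim, Lee and Yun in that range, for every dimension. The proof rests on a sum-of-squares identity for multi-affine polynomials.

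## 1 Introduction

This paper studies iterative methods whose error after one epoch is multiplied by

$$M_\pi=(I-P_{\pi(n)})\cdots(I-P_{\pi(1)}),\qquad 0\preceq P_k\preceq I,\tag{1}$$

where $\pi$ is a uniformly random permutation of $\{1,\dots,n\}$. Examples include coordinate descent on a quadratic, the Kaczmarz method and the Gibbs sampler. The standard theory draws the $n$ indices independently, so that the expected epoch is $(I-S/n)^n$ with $S=\sum_kP_k$. Implementations often shuffle instead, and shuffling is regularly observed to be at least as fast [17]. Explaining this observation is a long-standing problem.

Recht and Ré [14] proposed a noncommutative arithmetic–geometric mean inequality as an explanation, but it fails for general positive semidefinite matrices [9, 4]. For coordinate descent, let $\sigma$ be the smallest eigenvalue of the Hessian, normalized to have unit diagonal. Independent sampling contracts the expected iterate by $(1-\sigma/n)^n$ per epoch. Sun, Luo and Ye [15] obtained a contraction $1-\sigma/n$ for the top eigenvalue under permutations, and conjectured an inequality for projections that would remove the missing factor $n$. The bound of [13] deteriorates with the largest eigenvalue. Precise comparisons are known for special families of Hessians [10, 18, 6, 8]. In particular, Kim, Lee and Yun [8] proved that the mean-square rate of permutations is at most

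$$\max\{(1-1/n)^n,\ (1-\sigma/n)^{2n}\}\tag{2}$$

on a class with permutation-invariant structure. They showed that (2) is always a lower bound for independent sampling, and conjectured that their upper bound holds for all Hessians.

For Gibbs samplers, comparisons that cover arbitrary fixed scan orders lose polynomial factors in $n$ [7, 3, 5]. The parallel question for stochastic gradient descent on smooth convex sums is studied in [11]. The worst-case complexity of permuted coordinate descent is also the subject of the recent preprint [16], whose results we have not been able to examine. We therefore claim no novelty for statements that hold only up to constant factors. Such statements cannot decide which of two sampling rules is faster, and our contribution is the exact constant.

Our central result (Theorem 1) is that, with no further assumption,

$$-2\,(I+S)^{-1}\ \preceq\ \mathbb E[M_\pi]\ \preceq\ (I+S)^{-1}.\tag{3}$$

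We draw three consequences.

* The relaxation time under shuffling exceeds that under independent sampling by at most one epoch. This holds for every Gibbs sampler, and for every even moment of the linear iterations above (Corollaries 1 and 2).
* For block coordinate descent on every positive definite quadratic, the expected iterate has a strictly better rate under shuffling (Theorem 2). This is the comparison sought in [15].
* The conjecture of [8] holds for all $n$ when $\sigma\le1/25$ (Theorem 3). In this range the worst mean-square rate is $(1-\sigma)/(1+\sigma)+O(\sigma^4)$.

For $\sigma>1/25$ we do not prove (2). There we obtain the weaker bound $(1+\sigma)/(1+3\sigma)$.

Section 2 introduces the setting. Section 3 proves (3), Section 4 derives the convergence rates, and Section 5 discusses their optimality.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\preceq$ for the Loewner order, $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Real Hilbert spaces are complexified when needed, with the inner product antilinear in its first argument. For $T\subset[n]$ and $w\in\mathbb C^n$, we set $w^T=\prod_{k\in T}w_k$. Transposes are denoted by $\top$.

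## 2 Shuffled Products: Setting and Assumptions

Our general results need only the following condition.

**A1.** $P_1,\dots,P_n$ are self-adjoint operators on a real Hilbert space $\mathsf H$, and $0\preceq P_k\preceq I$.

We set

$$Q_k=I-P_k,\qquad S=\sum_kP_k,\qquad R=(I+S)^{-1},\qquad \bar M=\mathbb E[M_\pi],\qquad \bar M_{\rm iid}=(I-S/n)^n,$$

and denote by $\Lambda$ the bottom of the spectrum of $S$. Reversing $\pi$ turns $M_\pi$ into its adjoint, so $\bar M$ is self-adjoint.

**Example 1.** For the block Kaczmarz method on a consistent system, $P_k$ is the projection onto the row space of block $k$. For incremental gradient steps on convex $L$-smooth quadratics $f_k$ with a common minimizer, $P_k=\gamma\nabla^2f_k$, and A1 holds for every stepsize $0<\gamma\le1/L$.

**Example 2.** Let $\mu$ be a probability measure on a product of $n$ spaces, and let $\mathsf H$ be the space of centered functions in $L^2(\mu)$. Resampling coordinate $k$ acts as the projection $Q_kg=\mathbb E_\mu[g\mid x_{-k}]$. Then $\bar M$ is the kernel of a Gibbs sweep in random order, and $\Lambda/n$ is the spectral gap of the random-scan sampler.

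Coordinate descent has more structure. Consider exact block minimization of $f(x)=x^\top Hx/2$, and let $E_k$ be the coordinate projection onto block $k$. The method is invariant under linear changes of variables within blocks, so we may take the diagonal blocks of $H$ to be identities. One step is then $x\mapsto x-E_kHx$. In the variable $H^{1/2}x$, an epoch has the form (1) with the following projections.

**A2.** $n\ge2$, $H\in\mathbb R^{d\times d}$ is positive definite, $E_kHE_k=E_k$, and $P_k=H^{1/2}E_kH^{1/2}$.

Under A2 we have $S=H$, and we write $\sigma=\lambda_{\min}(H)\in(0,1]$.

The negative spectrum of $\bar M$ is controlled by a known argument.

**Proposition 1.** *Assume A1. Let $b_1=0$ and $b_{m+1}=(1+b_m)^2/\{8(1-b_m)\}$. Then $\bar M\succeq-b_nI$. Moreover $b_n<1/3$, and $b_n<(1-1/n)^n$ for $n\ge2$.*

The bound $-1/3$ for projections, and its proof by induction on $n$, are due to [15]. Appendix A gives the version stated here. It remains to control the top of the spectrum.

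## 3 Resolvent Bounds for the Expected Product

**Theorem 1.** *Assume A1. Then*

$$-2R\ \preceq\ \bar M\ \preceq\ R-\frac1{2n+2}\,R\Big(S^2+\sum_{k}P_k^2\Big)R .$$

We first express $\bar M$ through a linear equation on a space of polynomials. We then construct an inner product for which the quadratic form of this equation is a sum of squares.

Let $\mathcal V$ be the space of multi-affine polynomials $\psi(w)=\sum_{T\subset[n]}u_Tw^T$ with coefficients $u_T\in\mathsf H$. For $\psi\in\mathcal V$, write $u_k=u_{\{k\}}$ and

$$a_m=\sum_{|T|=m}u_T,\qquad a_{n+1}=0 .$$

For each $k$, decompose $\psi=\alpha_k+w_k\beta_k$, where $\alpha_k$ and $\beta_k$ do not depend on $w_k$. Define $\mathcal T:\mathcal V\to\mathcal V$ by

$$\mathcal T\psi=\sum_{k=1}^n(1+w_k)(P_k\alpha_k+Q_k\beta_k).$$

**Lemma 1.** *For every $r\in\mathsf H$, there is $\psi\in\mathcal V$ such that $(I+\mathcal T)\psi$ is the constant polynomial $r$ and $a_0+a_1=\bar Mr$.*

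*Proof.* For $J\subset[n]$ of size $m$, let $c_J=(-1)^m\sum P_{k_m}\cdots P_{k_1}r$, where the sum runs over the orderings $(k_1,\dots,k_m)$ of $J$. Thus $c_\emptyset=r$, and $c_J=-\sum_{k\in J}P_kc_{J\setminus\{k\}}$ for $J\ne\emptyset$. A uniform permutation induces a uniform ordering of $J$, so expanding (1) gives $\bar Mr=\sum_Jc_J/|J|!$.

Put $y_k=1+w_k$ and

$$\psi=\sum_J\frac{c_J\,y^J}{(|J|+1)!}.$$

Since $\beta_k=\partial_k\psi$ and $\alpha_k-\beta_k=\psi|_{y_k=0}$, we have

$$\mathcal T\psi=\sum_ky_k\big(\partial_k\psi+P_k\,\psi|_{y_k=0}\big).$$

The coefficient of $y^J$ in $(I+\mathcal T)\psi$ is therefore $(c_J+\sum_{k\in J}P_kc_{J\setminus\{k\}})/|J|!$. This equals $r$ for $J=\emptyset$ and $0$ otherwise. Finally, $a_0+a_1$ is the value of $\psi+\sum_k\partial_k\psi$ at $y=(1,\dots,1)$, which is $\sum_Jc_J/|J|!$. ∎

We now choose the point $w$ at random. Let $\zeta$ be uniform on the unit disc of $\mathbb C$. Given $\zeta$, let $w_1,\dots,w_n$ be independent, with $|w_k|=1$ and mean $\zeta$. For instance, take $w_k=\pm\zeta/|\zeta|$ with probabilities $(1\pm|\zeta|)/2$. Then

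$$\mathbb E\big[\bar w^Tw^{T'}\mid\zeta\big]=\bar\zeta^{\,|T\setminus T'|}\zeta^{|T'\setminus T|},\qquad \mathbb E[\bar\zeta^{\,i}\zeta^j]=\frac{\mathbf 1\{i=j\}}{j+1}.\tag{4}$$

Set $t=1+\zeta$, so that $\operatorname{Re}t>0$ almost surely. Define

$$(\psi,\chi)_{\mathcal V}=\operatorname{Re}\mathbb E\langle\psi(w),\chi(w)\rangle,\qquad 
\mathcal D(\psi)=\sum_k\mathbb E\Big[(\operatorname{Re}t)\big(\langle\alpha_k,P_k\alpha_k\rangle+\langle\beta_k,Q_k\beta_k\rangle\big)\Big],$$

and $\|\psi\|_{\mathcal V}^2=(\psi,\psi)_{\mathcal V}$. Under A1, every term of $\mathcal D(\psi)$ is nonnegative.

**Proposition 2.** *For every $\psi\in\mathcal V$,*

$$2\big(\psi,(I+\mathcal T)\psi\big)_{\mathcal V}=\|a_0\|^2+\sum_{m=0}^n\|a_m+a_{m+1}\|^2+2\mathcal D(\psi).\tag{5}$$

*Proof.* Let $g_k=P_k\alpha_k+Q_k\beta_k$. We have $\bar w_k(1+w_k)=1+\bar w_k$. Integrating over $w_k$, with $\zeta$ and the other coordinates fixed, gives

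$$\mathbb E\langle\psi,(1+w_k)g_k\rangle=\mathbb E\big[t\langle\alpha_k,g_k\rangle+\bar t\langle\beta_k,g_k\rangle\big].$$

The two mixed terms combine into an expression that does not involve $P_k$:

$$\operatorname{Re}\big\{t\langle\alpha_k,Q_k\beta_k\rangle+\bar t\langle\beta_k,P_k\alpha_k\rangle\big\}=\operatorname{Re}\big\{t\langle\alpha_k,\beta_k\rangle\big\}.$$

Consequently,

$$\big(\psi,(I+\mathcal T)\psi\big)_{\mathcal V}=\mathcal D(\psi)+\operatorname{Re}\mathbb E\Big[\|\psi(w)\|^2+\sum_kt\langle\alpha_k,\beta_k\rangle\Big].$$

We expand the last expectation in the real numbers $\langle u_T,u_{T'}\rangle$. Fix an ordered pair $(T,T')$, and let $i=|T\setminus T'|$ and $j=|T'\setminus T|$. The pair occurs in $\langle\alpha_k,\beta_k\rangle$ exactly when $k\in T'\setminus T$. By (4), its total coefficient is

$$\mathbb E[\bar\zeta^{\,i}\zeta^j]+j\,\mathbb E\big[(1+\zeta)\bar\zeta^{\,i}\zeta^{j-1}\big]=\mathbf 1\{j=i\}+\mathbf 1\{j=i+1\},$$

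where the second term on the left is absent if $j=0$. Since $j-i=|T'|-|T|$, the expectation equals $\sum_m\langle a_m,a_m+a_{m+1}\rangle$. Twice this sum is $\|a_0\|^2+\sum_m\|a_m+a_{m+1}\|^2$. ∎

*Proof of Theorem 1.* Fix $r\in\mathsf H$ and take $\psi$ from Lemma 1. Set $\xi=Rr$ and $\varphi=\psi-\xi$. From now on, $u_k,a_m,\alpha_k,\beta_k,g_k$ refer to $\varphi$. Then

$$s:=a_0+a_1=(\bar M-R)r .$$

Since $\mathcal T\xi=\sum_k(1+w_k)P_k\xi$ and $(I+S)\xi=r$,

$$\chi:=(I+\mathcal T)\varphi=-\sum_kw_kP_k\xi .$$

The constant coefficient of this equation reads $a_0+Sa_0+\sum_kQ_ku_k=0$, that is,

$$\sum_kP_ku_k=s+Sa_0 .\tag{6}$$

By (4), monomials of different degrees are orthogonal, and $\mathbb E[\bar w_jw_k]=(1+\mathbf 1\{j=k\})/2$. Using (6),

$$2(\varphi,\chi)_{\mathcal V}=-\langle a_1,S\xi\rangle-\Big\langle\sum_kP_ku_k,\xi\Big\rangle=-\langle s,(I+S)\xi\rangle=-\langle s,r\rangle .$$

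Proposition 2 now yields

$$\langle r,(R-\bar M)r\rangle=2(\varphi,\chi)_{\mathcal V}\ \ge\ \|s\|^2+2\mathcal D(\varphi).\tag{7}$$

In particular $\bar M\preceq R$. Both bounds of the theorem come from the remainder in (7).

*Upper bound.* The row operator $[P_k^{1/2},Q_k^{1/2}]$ has norm one, so $\|g_k\|^2\le\langle\alpha_k,P_k\alpha_k\rangle+\langle\beta_k,Q_k\beta_k\rangle$. Also, $g_k$ does not depend on $w_k$, and $\mathbb E[|1+w_k|^2\mid\zeta]=2\operatorname{Re}t$. The Cauchy–Schwarz inequality and (7) give

$$\|\mathcal T\varphi\|_{\mathcal V}^2\le2n\,\mathcal D(\varphi)\le2n\,(\varphi,\chi)_{\mathcal V}.$$

On the other hand, $\|\mathcal T\varphi\|^2_{\mathcal V}=\|\chi-\varphi\|^2_{\mathcal V}\ge\|\chi\|_{\mathcal V}^2-2(\varphi,\chi)_{\mathcal V}$. Hence

$$2(\varphi,\chi)_{\mathcal V}\ge\frac{\|\chi\|^2_{\mathcal V}}{n+1}=\frac{\|S\xi\|^2+\sum_k\|P_k\xi\|^2}{2n+2},$$

which is the upper bound.

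*Lower bound.* By (4), $2\,\mathbb E[\bar t\alpha_k]=2a_0+a_1-u_k$. With (6), this gives

$$2\sum_kP_k\,\mathbb E[\bar t\alpha_k]=Ss-s .$$

Polar coordinates for $t$ give $\mathbb E[|t|^2/\operatorname{Re}t]=\frac{8}{3\pi}\int_{-\pi/2}^{\pi/2}\cos^2\vartheta\,d\vartheta=4/3$. By Young's inequality,

$$\langle s,Ss\rangle-\|s\|^2\le\sum_k\mathbb E\Big[\frac{|t|^2}{4\operatorname{Re}t}\langle s,P_ks\rangle+4(\operatorname{Re}t)\langle\alpha_k,P_k\alpha_k\rangle\Big]\le\frac13\langle s,Ss\rangle+4\mathcal D(\varphi).$$

Therefore, by (7),

$$\langle s,(I+S)s\rangle\le\tfrac52\|s\|^2+6\mathcal D(\varphi)\le3\langle r,(R-\bar M)r\rangle .$$

As $r$ is arbitrary, the self-adjoint operator $Z=R^{-1/2}(R-\bar M)R^{-1/2}$ satisfies $Z^2\preceq3Z$. Thus $Z\preceq3I$, which means $\bar M\succeq-2R$. ∎

## 4 Convergence Rates under Shuffling and Independent Sampling

We begin with two comparisons that require only A1.

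**Corollary 1.** *Assume A1 and $\Lambda>0$. Then*

$$(I-\bar M)^{-1}\preceq I+S^{-1}\preceq I+(I-\bar M_{\rm iid})^{-1}.$$

*Proof.* Theorem 1 gives $I-\bar M\succeq S(I+S)^{-1}$, and Bernoulli's inequality gives $I-\bar M_{\rm iid}\preceq S$. Take inverses. ∎

In Example 2, a Gibbs sweep in random order thus has spectral gap at least $\Lambda/(1+\Lambda)$, for every target $\mu$. The corollary also compares estimators. The asymptotic variance of a centered function $g$ under a reversible kernel $K$ is $2\langle g,(I-K)^{-1}g\rangle-\|g\|^2$. If both samplers are observed once per epoch, shuffling adds at most $2\operatorname{Var}_\mu(g)$ to this variance.

Now let $\mathsf H=\mathbb R^d$, and let $\Gamma_K$ be the product of $K$ independent epochs. For even $p\ge2$, define the moment rate

$$\rho_p=\lim_{K\to\infty}\big(\mathbb E\|\Gamma_K\|^p\big)^{1/K}.$$

We write $\rho_p^{\rm rp}$ for random permutations and $\rho_p^{\rm iid}$ for independent draws.

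**Corollary 2.** *Assume A1, $\mathsf H=\mathbb R^d$ and $\Lambda>0$, and let $p\ge2$ be even. For either sampling rule the limit exists, and $\rho_p^K\le\mathbb E\|\Gamma_K\|^p\le d^{p/2}\rho_p^K$ for all $K\ge1$. Moreover,*

$$\frac1{1-\rho_p^{\rm rp}}\le1+\frac1{1-\rho_p^{\rm iid}} .$$

The proof, given in Appendix B.1, applies Theorem 1 to the operators $I-Q_k^{\otimes p}$. This lifting is standard; see [1, 2].

We turn to coordinate descent, where the additional epoch can be removed. Assume A2. Let $L_\pi$ be the sum of the matrices $E_kHE_l$ over the pairs in which $k$ is updated after $l$, and let $G_\pi=(I+L_\pi)^{-1}$. Expanding (1), and using that $L_\pi$ is nilpotent, gives the usual Gauss–Seidel formula

$$M_\pi=I-H^{1/2}G_\pi H^{1/2}.\tag{8}$$

The matrix $G_\pi$ depends only on the off-diagonal blocks of $H$. We may therefore lower the diagonal before applying Theorem 1.

**Theorem 2.** *Assume A2 and set $\eta=(1-\sigma)/(2n+2)$. Then*

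$$I-\bar M\succeq(1+\eta)\,H\{H+(1-\sigma)I\}^{-1}.\tag{9}$$

*In particular,*

$$\|\bar M\|\le\max\{1-\sigma,\ b_n\}<(1-\sigma/n)^n=\|\bar M_{\rm iid}\| .$$

*Proof.* For $0\le c<\sigma$, let $H_c=H-cI$ and $P_k^c=H_c^{1/2}E_kH_c^{1/2}$. Then $(P_k^c)^2=(1-c)P_k^c$, so these matrices satisfy A1, and their sum is $H_c$. The expansion that gave (8) shows that their ordered product (1) is $I-H_c^{1/2}G_\pi H_c^{1/2}$, with the same $G_\pi$. Moreover,

$$H_c^2+\sum_k(P_k^c)^2\succeq(1-c)H_c(I+H_c).$$

Theorem 1 therefore gives

$$\mathbb E[G_\pi]\succeq\Big(1+\frac{1-c}{2n+2}\Big)(I+H_c)^{-1}.$$

Letting $c\uparrow\sigma$ and using (8) proves (9). The right-hand side of (9) is at least $\sigma I$, so Proposition 1 gives the bound on $\|\bar M\|$. The strict inequality follows from $1-\sigma<(1-\sigma/n)^n$ and $b_n<(1-1/n)^n$. The last equality holds because $0\preceq H\preceq nI$. ∎

We next consider the mean-square rate, which is the quantity studied in [8].

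**Theorem 3.** *Assume A2. Then $\rho_2^{\rm rp}\le(1+\sigma)/(1+3\sigma)$. If $\sigma\le1/25$, then*

$$\rho_2^{\rm rp}<\Big(1-\frac\sigma n\Big)^{2n}\le\rho_2^{\rm iid}\qquad\text{and}\qquad\rho_2^{\rm rp}\le\frac{1-\sigma}{1+\sigma}+14\sigma^4 .$$

These rates also give finite-time guarantees. By Corollary 2 and Markov's inequality, the iterate after $K$ shuffled epochs satisfies $f(x_K)\le(d/\delta)(\rho_2^{\rm rp})^Kf(x_0)$ with probability at least $1-\delta$.

For the proof, we work on the space of symmetric matrices with the Frobenius inner product. Define

$$\mathcal M(Y)=\mathbb E[M_\pi YM_\pi^\top],\qquad\mathcal S(Y)=\sum_k(Y-Q_kYQ_k).$$

The maps $Y\mapsto Y-Q_kYQ_k$ are orthogonal projections. Hence Theorem 1 applies with $(\mathcal M,\mathcal S)$ in place of $(\bar M,S)$.

For symmetric $Y$ with $\|Y\|_F=1$, let $\nu_Y$ be the probability measure on the spectrum of $H$ defined by $\int h\,d\nu_Y=\operatorname{tr}(Y^2h(H))$. The next two lemmas are proved in Appendices B.2 and B.3.

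**Lemma 2.** *Assume A2, and let $A(\lambda)=2\lambda/\{(\lambda+1-\sigma)(1+\lambda)\}$. Then*

$$1-\langle Y,\mathcal MY\rangle\ge(1+\eta)\int A\,d\nu_Y .$$

**Lemma 3.** *Assume A2. For every $\theta\in(0,1)$,*

$$\langle Y,\mathcal SY\rangle\ge\int\Big(2\lambda-\frac{\lambda^2}{1-\theta+\theta\lambda}\Big)\,d\nu_Y(\lambda).$$

Lemma 2 gives the correct rate at $\lambda=\sigma$, but $A(\lambda)$ tends to zero for large $\lambda$. We use both sides of Theorem 1 to show that the leading eigenvector of $\mathcal M$ puts little mass there.

*Proof of Theorem 3.* Write $\rho=\rho_2^{\rm rp}$. By Appendix B.1, there is a symmetric $Y$ with $\|Y\|_F=1$ and $\mathcal MY=\rho Y$.

Lemma 3 with $\theta=1/2$ gives $\mathcal S\succeq2\sigma/(1+\sigma)$. Hence

$$\mathcal R:=(I+\mathcal S)^{-1}\preceq\frac{1+\sigma}{1+3\sigma},$$

and the first claim follows from $\mathcal M\preceq\mathcal R$. Jensen's inequality gives $\rho_2^{\rm iid}\ge\|\bar M_{\rm iid}\|^2=(1-\sigma/n)^{2n}$.

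Let $\sigma\le1/25$. We may assume $\rho\ge(1-\sigma)^2$, since otherwise both upper bounds are immediate.

*Step 1: localization of $\nu_Y$.* By Theorem 1, the spectrum of $\mathcal Z=\mathcal R^{-1/2}\mathcal M\mathcal R^{-1/2}$ lies in $[-2,1]$. Thus $\mathcal Z^2+\mathcal Z\preceq2I$, that is,

$$\mathcal M(I+\mathcal S)\mathcal M+\mathcal M\preceq2\mathcal R .$$

Evaluating at $Y$ gives

$$\rho^2\big(1+\langle Y,\mathcal SY\rangle\big)+\rho\le\frac{2(1+\sigma)}{1+3\sigma}\le2(1-\sigma)^2+\frac{10\sigma^2}{1+3\sigma}.$$

Since $\rho\ge(1-\sigma)^2$, we obtain

$$\langle Y,\mathcal SY\rangle\le2\sigma+\sigma^2\Big[\frac{3-2\sigma}{(1-\sigma)^2}+\frac{10}{(1+3\sigma)(1-\sigma)^4}\Big]\le2\sigma+14\sigma^2 .$$

Indeed, both terms in the bracket increase with $\sigma$, and at $\sigma=1/25$ they are below $3.17$ and $10.52$.

For $\theta=3/4$, the integrand in Lemma 3 is $2\lambda-4\lambda^2/(1+3\lambda)$. Its value at $\sigma$ is at least $2\sigma-4\sigma^2$, and its derivative is at least $2/3$. It follows that

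$$\int(\lambda-\sigma)\,d\nu_Y(\lambda)\le27\sigma^2 .\tag{10}$$

*Step 2: the rate.* For $\lambda\ge\sigma$ and $x=1+\lambda$, a direct computation gives

$$A(\sigma)-A(\lambda)=\frac{2(\lambda-\sigma)(\sigma x-1)}{(1+\sigma)(x-\sigma)x}\le\frac{\sigma^2}2(\lambda-\sigma).$$

The inequality is trivial if $\sigma x\le1$. Otherwise it follows from $(1+\sigma)(x-\sigma)\ge x$ and $(\sigma x-1)/x^2\le\sigma^2/4$. Combining this with Lemma 2 and (10), we get

$$1-\rho\ge(1+\eta)\kappa,\qquad\kappa=\frac{2\sigma}{1+\sigma}-\frac{27}2\sigma^4>0.\tag{11}$$

This proves the last bound of the theorem.

*Step 3: comparison with independent sampling.* Since $\log\frac{1+\sigma}{1-\sigma}\ge2\sigma+\frac23\sigma^3$ and $\frac{1-\sigma}{1+\sigma}\ge\frac{12}{13}$,

$$e^{-2\sigma}\ge\frac{1-\sigma}{1+\sigma}+\frac8{13}\sigma^3\ge1-\kappa .$$

In particular $\kappa\ge1-e^{-2\sigma}\ge\sigma$. As $\eta\ge1/(5n)$, (11) gives $\rho\le e^{-2\sigma}-\sigma/(5n)$. Finally, $\log(1-z)\ge-z-z^2$ on $[0,1/2]$, so

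$$(1-\sigma/n)^{2n}\ge e^{-2\sigma}-\frac{2\sigma^2}n>e^{-2\sigma}-\frac\sigma{5n}\ge\rho .\qquad∎$$

## 5 Optimality of the Derived Bounds

The permutation-invariant Hessians analysed by Lee and Wright [10] show that our bounds are tight.

**Proposition 3.** *Let $\sigma\in(0,1)$ and $H=\sigma I+(1-\sigma)\mathbf 1\mathbf 1^\top$, with $n\ge2$ scalar blocks. Then*

$$\lambda_{\max}(\bar M)\ge1-\Big(1+\frac1n\Big)\sigma,\qquad\liminf_{n\to\infty}\rho_2^{\rm rp}\ge\frac{1-\sigma}{1+\sigma}.$$

A short proof is given in Appendix C. The proposition has three consequences.

First, taking $n$ large and $\sigma$ small shows that $\bar M\preceq(I+cS)^{-1}$ fails for every $c>1$, even for rank-one projections.

Second, by Theorem 2, the smallest possible value of $(1-\lambda_{\max}(\bar M))/\sigma$ under A2 lies between $1+(1-\sigma)/(2n+2)$ and $1+1/n$. The leading constant is therefore exact, and the correction has the right order in $n$.

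Third, for $\sigma\le1/25$, the supremum of $\rho_2^{\rm rp}$ over all dimensions, block structures and Hessians with smallest eigenvalue $\sigma$ lies in

$$\Big[\frac{1-\sigma}{1+\sigma},\ \frac{1-\sigma}{1+\sigma}+14\sigma^4\Big].$$

## 6 Conclusion

We have shown that the expected product of positive semidefinite contractions in random order is bounded by a resolvent, with the optimal constant. Shuffling therefore costs at most one epoch of relaxation time, on every instance. For coordinate descent on quadratics, it strictly improves the rate of the expected iterate for all Hessians, and the mean-square rate whenever $\sigma\le1/25$. The bound (2) for the remaining, well-conditioned Hessians is still open. Our argument relies on linear updates, and we do not know whether it has a counterpart for non-quadratic objectives.

## A Proofs of Section 2

*Proof of Proposition 1.* We argue by induction, the case $n=1$ being clear. Let $\bar M_{-k}$ be the expected product of the factors other than $Q_k$. Conditioning on the last index gives $\bar M=n^{-1}\sum_kQ_k\bar M_{-k}$.

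Write $b=b_{n-1}$. The induction hypothesis and $\|\bar M_{-k}\|\le1$ give $\bar M_{-k}=\frac{1-b}2I+\frac{1+b}2V_k$ with $\|V_k\|\le1$. For a unit vector $v$, we have $\langle v,Q_kv\rangle\ge\|Q_kv\|^2$. Hence

$$\langle Q_kv,\bar M_{-k}v\rangle\ge\frac{1-b}2\|Q_kv\|^2-\frac{1+b}2\|Q_kv\|\ge-\frac{(1+b)^2}{8(1-b)} .$$

Averaging over $k$ gives $\bar M\succeq-b_nI$.

The map defining the recursion is increasing on $[0,1)$ and fixes $1/3$, so $b_n<1/3$. For $n\ge6$, we have $(1-1/n)^n\ge(5/6)^6>1/3$. For $2\le n\le5$, we have $(1-1/n)^n\ge1/4$, while $b_2=1/8$, $b_3<0.181$, $b_4<0.213$ and $b_5<0.234$. ∎

## B Proofs of Section 4

### B.1 Proof of Corollary 2

For either sampling rule, let $W=\mathbb E[\Gamma_1^{\otimes p}]$. This matrix is symmetric, and $\mathbb E[\Gamma_K^{\otimes p}]=W^K$. Let $\iota=(\sum_{i=1}^de_i\otimes e_i)^{\otimes p/2}$, so that $\|\iota\|^2=d^{p/2}$. Then

$$\|W\|^K\le\mathbb E\|\Gamma_K\|^p\le\mathbb E\|\Gamma_K\|_F^p=\langle\iota,W^K\iota\rangle\le d^{p/2}\|W\|^K .$$

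Hence $\rho_p=\|W\|$, and the moment bounds follow.

Taking $K$ large and odd in $\langle\iota,W^K\iota\rangle\ge\rho_p^K$ shows that $\rho_p$ is itself an eigenvalue of $W$, and that $\iota$ has a nonzero projection on its eigenspace. (Both statements are trivial if $W=0$.) This projection is a polynomial in $W$ applied to $\iota$. For $p=2$, $\iota$ is the identity matrix, so the projection is a symmetric matrix. This provides the eigenvector used in Theorem 3.

The operators $I-Q_k^{\otimes p}$ satisfy A1. Let $\Lambda_p$ be the smallest eigenvalue of their sum. Since $Q_k^{\otimes p}\preceq Q_k\otimes I$, we have $\Lambda_p\ge\Lambda>0$. Theorem 1 gives $\rho_p^{\rm rp}\le1/(1+\Lambda_p)$, whereas $\rho_p^{\rm iid}=(1-\Lambda_p/n)^n\ge1-\Lambda_p$. Therefore

$$\frac1{1-\rho_p^{\rm rp}}\le1+\frac1{\Lambda_p}\le1+\frac1{1-\rho_p^{\rm iid}}.\qquad∎$$

### B.2 Proof of Lemma 2

Fix $\pi$ and drop it from the notation. We use the identity $G^{-1}+G^{-\top}=I+H$, which underlies the classical convergence proof for the Gauss–Seidel method [12]. It is equivalent to $G+G^\top=G^\top(I+H)G$. Hence

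$$U=I-(I+H)^{1/2}G(I+H)^{1/2}$$

is an orthogonal matrix.

Set $B=H^{1/2}(I+H)^{-1/2}$, $D=I-M$ and $C=BYB$. Then $B^2=I-R$ and, by (8), $D=B(I-U)B$. Since $\operatorname{tr}(CUCU^\top)\le\operatorname{tr}(C^2)$,

$$\operatorname{tr}(YDYD^\top)=\operatorname{tr}\{C(I-U)C(I-U)^\top\}\le2\operatorname{tr}\{C^2(I-U)\}=2\operatorname{tr}(YB^2YD).$$

It follows that

$$\operatorname{tr}(Y^2)-\operatorname{tr}(YMYM^\top)=2\operatorname{tr}(Y^2D)-\operatorname{tr}(YDYD^\top)\ge2\operatorname{tr}(YRYD).$$

Take expectations, and apply (9) together with $YRY\succeq0$. Let $h(\lambda)=\lambda/(\lambda+1-\sigma)$. In an eigenbasis of $H$, with eigenvalues $\lambda_i$, we obtain

$$1-\langle Y,\mathcal MY\rangle\ge2(1+\eta)\sum_{i,j}Y_{ij}^2\frac{h(\lambda_i)}{1+\lambda_j}\ge2(1+\eta)\sum_{i,j}Y_{ij}^2\frac{h(\lambda_i)}{1+\lambda_i}.$$

The second inequality pairs $(i,j)$ with $(j,i)$, and uses that $h$ increases while $1/(1+\lambda)$ decreases. The last expression equals $(1+\eta)\int A\,d\nu_Y$. ∎

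### B.3 Proof of Lemma 3

Let $\Delta=\sum_kE_kH^{1/2}YH^{1/2}E_k$. Expanding $Q_kYQ_k$ gives

$$\langle Y,\mathcal SY\rangle=2\operatorname{tr}(HY^2)-\|\Delta\|_F^2 .$$

Work in an eigenbasis of $H$, and set $m_{ij}=1-\theta+\theta(\lambda_i+\lambda_j)/2$. In the original coordinates, $\Delta^2$ is block diagonal and the diagonal blocks of $H$ are identities. Thus $\operatorname{tr}(H\Delta^2)=\operatorname{tr}(\Delta^2)$, which means $\sum_{i,j}m_{ij}\Delta_{ij}^2=\|\Delta\|_F^2$. By the Cauchy–Schwarz inequality,

$$\|\Delta\|_F^2=\sum_{i,j}\Delta_{ij}Y_{ij}\sqrt{\lambda_i\lambda_j}\le\|\Delta\|_F\Big(\sum_{i,j}Y_{ij}^2\frac{\lambda_i\lambda_j}{m_{ij}}\Big)^{1/2}.$$

The function $q(\lambda)=\lambda^2/(1-\theta+\theta\lambda)$ is convex on $[0,\infty)$, so

$$\frac{\lambda_i\lambda_j}{m_{ij}}\le q\Big(\frac{\lambda_i+\lambda_j}2\Big)\le\frac{q(\lambda_i)+q(\lambda_j)}2 .$$

Hence $\|\Delta\|_F^2\le\int q\,d\nu_Y$, and the lemma follows. ∎

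## C Proofs of Section 5

*Proof of Proposition 3.* For the natural order, $G$ is lower triangular with unit diagonal, and $G_{ij}=-(1-\sigma)\sigma^{i-j-1}$ for $i>j$. Thus

$$\operatorname{tr}G=n,\qquad\|G\|\le2,\qquad\mathbf 1^\top G\mathbf 1=\sum_{i=0}^{n-1}\sigma^i\ge1 .$$

Every other $G_\pi$ is a conjugate of $G$ by a permutation matrix. Therefore $\mathbb E[G_\pi]$ acts on $\mathbf 1^\perp$ as the scalar

$$\frac{n-\mathbf 1^\top G\mathbf 1/n}{n-1}\le1+\frac1n .$$

On this subspace $H=\sigma I$, so (8) gives the first claim.

Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Testing $\mathcal M$ at $\Pi$ gives

$$\rho_2^{\rm rp}\ge\frac{\|\Pi(I-\sigma G)\Pi\|_F^2}{n-1}\ge\frac{\|I-\sigma G\|_F^2-2\|I-\sigma G\|^2}{n-1}.$$

Here $\|I-\sigma G\|\le3$. For fixed $\sigma$,

$$\|I-\sigma G\|_F^2=(1-\sigma)^2\sum_{j=0}^{n-1}(n-j)\sigma^{2j}=n\,\frac{1-\sigma}{1+\sigma}+O(1),$$

and the second claim follows. ∎
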